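# On the Hardness of Dropout with Nearly White Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single hidden-layer linear network with tied weights and white inputs, the dropout objective can be minimized exactly in polynomial time. We determine how much of this survives when the inputs are not white. Exact minimization becomes NP-hard at every dropout rate, under any polynomial over-parametrization, and for input condition number $\kappa$ arbitrarily close to one. This holds even for targets that the network fits perfectly without dropout. We also give an approximation algorithm that matches the lower bound. In dimension $d$, with retention probability $\theta$ and width $r\ge 2d/\theta$, the best ratio achievable in polynomial time is $1+\Theta(\min\{\theta,(\kappa-1)^2\}\,d/r)$, with absolute constants, unless P = NP.

## 1 Introduction

Dropout (Srivastava et al., 2014) is best understood in linear networks. Cavazza et al. (2018) related it to the squared nuclear norm. Mianjy, Arora and Vidal (2018) then solved the dropout problem for one hidden layer of any width, with tied or untied weights. Their main tool is *equalization*, a rotation of the hidden layer that preserves the network map and gives all units the same norm. It yields the global optima in closed form and a polynomial time algorithm to find them. For tied weights and small dropout rates, they also showed that all local minima are global.

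These results assume white inputs, $\mathbb E[xx^\top]=I$, which Arora et al. (2021) single out as a strong assumption. With untied weights it costs nothing computationally, because the second moment can be absorbed into the first layer (Mianjy and Arora, 2019). Closed forms also exist for structured dropout (Pal et al., 2020). With tied weights the second moment cannot be absorbed. One might still expect the theory to extend to inputs that are almost white, or to networks that are wide enough. We show that it extends only approximately, and we find the optimal order of the approximation.

Let $x\in\mathbb R^d$ have second moment $C\succ0$ with condition number at most $\kappa$, and let $y=Mx$. The network is $x\mapsto UU^\top x$, where $U\in\mathbb R^{d\times r}$ has columns $u_i$ and $r\ge d$. Each hidden unit is kept independently with probability $\theta\in(0,1)$. Put $\lambda=(1-\theta)/\theta$. Splitting the error into its mean and variance over the mask $b$ gives

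$$
f(U):=\mathbb E\Big\|y-\tfrac1\theta U\operatorname{diag}(b)U^\top x\Big\|^2=\ell(UU^\top)+\lambda\sum_{i=1}^r\|u_i\|^2\|u_i\|_C^2, \tag{1}
$$

where $\ell(X)=\|(M-X)C^{1/2}\|_F^2$ and $\|u\|_C^2=u^\top Cu$. Let $f_*=\min_U f(U)$. For $C=I$ this is the tied problem of Mianjy et al. (2018, Section 2). Our contributions are as follows.

1. We prove that for every $\theta\in(0,1)$ and $\kappa>1$ it is NP-hard to approximate $f_*$ within a factor
$$1+c\min\{\theta,(\kappa-1)^2\}\frac{d}{r+\lambda d},$$
where $c>0$ is absolute (Theorem 4.2). At width $r=O(d)$ this rules out a polynomial time approximation scheme.

2. We round the squared nuclear norm relaxation within a factor $1+3\min\{\theta,(\kappa-1)^2\}\,d/r$ whenever $r\ge2d$ (Theorem 2.2). For $r\ge 2d/\theta$, the two bounds therefore agree in their dependence on all four parameters (Corollary 4.3).

3. We exhibit the combinatorial choice behind the hardness (Theorem 3.2). Dropout pushes units toward a common size. A unit that carries a weak feature must make up its size from a strong feature, and with anisotropic inputs it matters which strong feature it uses.

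We know of no earlier hardness result for Problem (1). Work on regularized linear autoencoders has concentrated on tractable objectives (Kunin et al., 2019; Bao et al., 2020). The closest lower bounds concern weighted low-rank approximation (Gillis and Glineur, 2011), quadratic optimization over the Grassmannian (Lai et al., 2024), and the unbalanced Procrustes problem (Shu, 2026). Each of those has an explicit rank or orthogonality constraint. Here $UU^\top$ ranges over all positive semidefinite matrices, so without dropout the problem is convex in the network map.

Section 2 gives the algorithm, Section 3 constructs the hard networks, and Section 4 states the lower bound. All proofs are in the appendix.

### 1.1 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or spectral norm, the Frobenius norm and the nuclear norm, and $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$. Projections are orthogonal projections. A *reflection* is a symmetric matrix $S$ with $S^2=I$. The index $s$ ranges over $\{+1,-1\}$, abbreviated to $\pm$. For $0\preceq P\preceq I$ we put $P_+=P$ and $P_-=I-P$. The symbol $O(t)$ denotes a quantity of either sign whose magnitude is at most an **absolute** constant times $t$.

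## 2 Rounding the nuclear norm relaxation

We begin with the part of the white theory that does extend. For $X=UU^\top$, the Cauchy–Schwarz and triangle inequalities give

$$
\sum_i\|u_i\|^2\|u_i\|_C^2\ \ge\ \frac1r\Big(\sum_i\|u_i\|\|u_i\|_C\Big)^2\ \ge\ \frac1r\|XC^{1/2}\|_*^2. \tag{2}
$$

Hence $f_*$ is at least the value of the convex problem

$$
\min_{X\succeq0}\ \bar f(X),\qquad \bar f(X):=\ell(X)+\frac\lambda r\|XC^{1/2}\|_*^2. \tag{3}
$$

When $C=I$, equalization makes both inequalities in (2) tight. In general we can still make the second one tight, using at most $d$ directions. The construction is the optimal measurement for quantum fidelity of Fuchs and Caves (1995).

**Lemma 2.1.** Let $X\succeq0$ have rank $\rho\ge1$, and put $\tau=\|XC^{1/2}\|_*/r$. One can compute vectors $v_j$ and weights $\nu_j>0$ such that
$$X=\sum_{j=1}^\rho\nu_jv_jv_j^\top,\qquad \|v_j\|\|v_j\|_C=\tau,\qquad \sum_j\nu_j=r.$$

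If the $\nu_j$ were integers, taking $\nu_j$ copies of $v_j$ would attain $\bar f(X)$. Algorithm 1 rounds them in three ways. The second is Maurey's sampling argument (Pisier, 1981).

> **Algorithm 1** (rounding a matrix $X\succeq0$)
>
> 1. If $X=0$, return $0$. Otherwise compute $v_j,\nu_j$ as in Lemma 2.1.
> 2. Choose integers $0\le n_j\le\nu_j$ with sum $r-d$. Let $U_0$ consist of $n_j$ copies of each $v_j$. Put $\nu_j'=\nu_j-n_j$ and $X'=\sum_j\nu_j'v_jv_j^\top$.
> 3. *Equalize.* Form $U_1$ by appending to $U_0$ a $d\times d$ matrix $U'$ with equal column norms and $U'U'^\top=X'$.
> 4. *Sample.* Form $U_2$ by appending to $U_0$ a further $d$ independent columns, each equal to $v_j$ with probability $\nu_j'/d$. Derandomize by conditional expectations.
> 5. *Round up.* If $r>d$, let $U_3$ consist of $m_j=\lceil\nu_j(r-d)/r\rceil$ copies of each $\sqrt{\nu_j/m_j}\,v_j$, padded with zero columns.
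> 6. Return the candidate with the smallest objective.

**Theorem 2.2.** Let $r\ge d$. For every $X\succeq0$, Algorithm 1 returns $U\in\mathbb R^{d\times r}$ with
$$
f(U)\le\Big(1+\alpha\,\frac dr\Big)\bar f(X),\qquad \alpha=\min\Big\{\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa},\ \frac1\lambda,\ \frac r{r-d}\Big\}.
$$
If $r\ge2d$, then $\alpha\le3\min\{\theta,(\kappa-1)^2\}$.

Applied to a solution of (3), this is a polynomial time $(1+\alpha d/r)$-approximation, up to the arbitrarily small numerical error of convex programming and eigendecomposition. At $\kappa=1$ it is exact, in agreement with Mianjy et al. (2018).

## 3 Networks with two reservoirs

Next, we construct instances in which the rounding error encodes a hard problem. The target has $n$ weak directions, none of which can fill a hidden unit. It also has two strong directions, the *reservoirs*, whose input variances are slightly above and slightly below one.

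**Definition 3.1 (Two-reservoir instance).** Let $N,H$ be symmetric $n\times n$ matrices with $\frac14I\preceq N\preceq\frac34I$ and $\|H\|\le1$. Let $0<\epsilon\le\frac18$ and $r\ge4n$. In dimension $n+2$, put
$$
B=H\oplus(1)\oplus(-1),\qquad T=I+\epsilon B,\qquad X_0=N\oplus\Big(\frac\mu{1+\epsilon}\Big)\oplus\Big(\frac\mu{1-\epsilon}\Big),
$$
where $\mu=\frac12\big(r-\operatorname{Tr}(N+\epsilon NH)\big)$, so that $\operatorname{Tr}(X_0T)=r$. The instance is
$$C=T^2,\qquad M=X_0+\lambda T^{-1}.$$

Expanding $\ell(X)=\|(X_0-X)T+\lambda I\|_F^2$ gives the identity

$$
f(U)=\lambda r+\lambda^2(n+2)+\|(UU^\top-X_0)T\|_F^2+\lambda\sum_{i=1}^r\psi(u_i), \tag{4}
$$

where

$$
\begin{aligned}
\psi(u)&=\|u\|^2\|Tu\|^2-2u^\top Tu+1\\
&=(u^\top Tu-1)^2+\epsilon^2\big(\|u\|^2\|Bu\|^2-(u^\top Bu)^2\big)\ \ge\ 0.
\end{aligned} \tag{5}
$$

Call $u^\top Tu$ the *size* of the unit $u$. The first term of (5) asks every unit to have size one. The second charges it for mixing different eigenvalues of $B$.

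A unit that carries a weak direction reaches size one by drawing on the reservoirs, and it is cheapest to draw on only one of them. The units thus split $N$ into two positive semidefinite parts, one for each reservoir. To describe the cost of a split, define $H_s=I-sH\succeq0$ and

$$
\Gamma_s(Y)=\operatorname{Tr}(YH_s^2)-\operatorname{Tr}(YH_sYH_s),\qquad \Phi(P)=\sum_s\Gamma_s\big(N^{1/2}P_sN^{1/2}\big).
$$

Since $\operatorname{Tr}(YH_sYH_s)=\|H_s^{1/2}YH_s^{1/2}\|_F^2$, the function $\Phi$ is concave. Its minimum $\Phi_*$ over $0\preceq P\preceq I$ is therefore attained at a projection.

**Theorem 3.2.** Let $0<\zeta\le\frac18$, $0<\epsilon\le\zeta\sqrt\theta$ and $n\ge(\zeta\epsilon)^{-2}$. Every two-reservoir instance satisfies
$$
f_*=\lambda r+\lambda^2(n+2)+\lambda\epsilon^2\big(\Phi_*+O(\zeta n)\big).
$$

Neither $\Phi_*$ nor the error bound depends on $r$. Additional units go to the reservoirs and leave the choice of $P$ unchanged.

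Near $N=I/2$ and $H=0$, that choice takes a simple form. For symmetric $D,A$ and a reflection $S$, let

$$
h(S)=\|SD-DS\|_F^2-2\langle S,A\rangle,\qquad h_*=\min_{S\text{ a reflection}}h(S). \tag{6}
$$

**Lemma 3.3.** Suppose $\|D\|,\|A\|\le1$ and $0<\xi\le\frac14$. For $N=\frac12I+\xi D$ and $H=\xi^2A$,
$$
\Phi_*=\operatorname{Tr}(N-N^2)+\tfrac14\xi^2h_*+O(\xi^3n).
$$

## 4 Hardness of the optimization problem

To match Theorem 2.2, we need Problem (6) to be hard within an additive error proportional to $n$, for matrices of bounded norm.

**Theorem 4.1.** There is an absolute constant $c_1>0$ such that, given rational symmetric $n\times n$ matrices $D,A$ of spectral norm at most one, it is NP-hard to estimate $h_*$ within additive error $c_1n$.

The reduction is from Max-Cut. We would like to force $S$ to be close to a diagonal sign matrix by giving $D$ distinct eigenvalues. A bounded matrix has only a bounded number of well separated eigenvalues, so this would lose the linear gap.

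We use only six distinct eigenvalues instead, which makes $S$ nearly block diagonal with six blocks. The matrix $A$ couples the blocks at second order, in the spirit of perturbation gadgets (Kempe et al., 2006). Most of the couplings force one block to commute approximately with three signed permutation matrices. These are built from an expander, as in constructions of quantum expanders (Harrow, 2008), and from a Hadamard code. Any reflection that nearly commutes with them is close to the encoding of a cut, and the last coupling measures that cut.

Combining Theorem 4.1 with Section 3 gives our main result.

**Theorem 4.2.** There is an absolute constant $c>0$ with the following property. Fix rational $\theta\in(0,1)$ and $\kappa>1$, and any polynomially bounded, polynomial time computable width $r=r(d)\ge d$. It is NP-hard to approximate $f_*$ within a factor
$$
1+c\,\min\{\theta,(\kappa-1)^2\}\,\frac d{r+\lambda d},
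$$
given rational $C\succ0$ of condition number at most $\kappa$ and rational symmetric $M\succeq0$.

**Corollary 4.3.** Assume $\mathrm P\ne\mathrm{NP}$. For $r\ge2d/\theta$, the best polynomial time approximation ratio for Problem (1) is
$$
1+\Theta\big(\min\{\theta,(\kappa-1)^2\}\,d/r\big),
$$
with absolute constants. The same holds for all $r\ge d$, with constants depending only on $\theta$.

**Remark 4.4 (All three ingredients are needed).** The hard instances become easy if we remove dropout, weight tying or anisotropy. Without dropout, $U=[M^{1/2},0]$ has zero loss. With untied weights $UV^\top$, the substitution $V\mapsto C^{1/2}V$ gives the problem solved by Mianjy et al. (2018, Section 3). With $C=I$, their Section 2 applies.

**Remark 4.5 (An unconditional gap).** Take $N=I/2$ and $H=0$ in Theorem 3.2. Then $\Phi_*=n/4$, while $\bar f(X_0)=\lambda r+\lambda^2(n+2)$. With the parameters used in the proof of Theorem 4.2, the ratio of $f_*$ to the value of (3) is $1+\Omega(\min\{\theta,(\kappa-1)^2\}\,d/(r+\lambda d))$. So the nuclear norm formula for the optimum fails by this amount regardless of any complexity assumption.

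## 5 Discussion

The exact solution of the tied dropout problem extends to no condition number above one, unless P = NP. What does extend is the nuclear norm relaxation. It is accurate to second order in $\kappa-1$, and for $r\ge2d/\theta$ no efficient method improves on its worst-case error by more than a constant factor.

The lower bound also limits landscape analysis. For any fixed $\kappa>1$, a proof that dropout reaches the global optimum to inverse polynomial accuracy in polynomial time would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. Lowering the dropout rate or widening the network polynomially does not avoid this.

We have not tried to optimize $c$, which is very small. Two questions remain open. The first is the sharp dependence on $\theta$ in the range $d\le r<2d/\theta$. The second is the complexity of pure reconstruction, $M=I$. Our targets have two eigenvalues of order $r$, so the reduction does not cover that case.

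## A Auxiliary Lemmas

We use three published results.

**Equalization** (Mianjy et al., 2018, Theorem 2.2). For every real matrix $U$ there is an orthogonal $Q$, computable in polynomial time, such that the columns of $UQ$ have equal norms.

**Max-Cut** (Alimonti and Kann, 2000). Max-Cut is APX-hard on graphs of maximum degree three. Let $\operatorname{uncut}(\mathcal G)$ be the least number of edges left uncut by a bipartition of $\mathcal G$. It follows that, for some absolute $c_0>0$, it is NP-hard to estimate $\operatorname{uncut}(\mathcal G)$ within $c_0m$ on such graphs with $m$ vertices.

**Expansion** (a consequence of Selberg's theorem; Lubotzky, 1994, Section 4.4). The Cayley graphs of $SL_2(\mathbb F_p)$ generated by
$$g_1=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad g_2=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$$
have a spectral gap bounded below independently of the prime $p$. Every irreducible representation occurs in the regular one. Hence, in any orthogonal representation $\pi$, the distance from a vector $v$ to the invariant vectors is $O(\max_i\|\pi(g_i)v-v\|)$.

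**Lemma A.1.** Let $\frac14I\preceq N\preceq I$, let $Y_\pm\succeq0$, and put $E=Y_++Y_--N$. There is $0\preceq P\preceq I$ such that $\|Y_s-N^{1/2}P_sN^{1/2}\|_F\le9\|E\|_F$ for both $s$.

*Proof.* Let $Y=Y_++Y_-$. Since $0\preceq Y_+\preceq Y$, there is $0\preceq P\preceq I$ with $Y_s=Y^{1/2}P_sY^{1/2}$ for both $s$.

Put $\Delta=Y^{1/2}-N^{1/2}$. Then $E=Y^{1/2}\Delta+\Delta N^{1/2}$, so $\langle E,\Delta\rangle\ge\frac12\|\Delta\|_F^2$ and $\|\Delta\|_F\le2\|E\|_F$. Also $\Delta^2=E-N^{1/2}\Delta-\Delta N^{1/2}$, so $\|\Delta^2\|_F\le5\|E\|_F$. Now
$$Y_s-N^{1/2}P_sN^{1/2}=\Delta P_sN^{1/2}+N^{1/2}P_s\Delta+\Delta P_s\Delta,$$
and $0\preceq\Delta P_s\Delta\preceq\Delta^2$. The three terms have Frobenius norm at most $2$, $2$ and $5$ times $\|E\|_F$. ∎

**Lemma A.2.** Given $m$, one can construct in time polynomial in $m$ an integer $k=O(m)$ and signed permutation matrices $\Pi_1=I,\Pi_2,\Pi_3,\Pi_4$ of order $mk$ with the following properties. For $y\in\mathbb R^m$, write $\Lambda_y=\operatorname{diag}(y)\otimes I_k$.

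(a) Every $\Pi_a$ commutes with every $\Lambda_y$.

(b) If $\|X\Pi_a-\Pi_aX\|_F\le\delta$ for all $a$, then $\|X-\Lambda_y\|_F=O(\delta)$ for some $y$.

*Proof.* Let $q$ be the least power of two with $q\ge\max\{m+1,8\}$. Choose a prime $q<p<2q$, and put $k=p+1\le2q$.

Take $m$ distinct nonconstant rows of the Sylvester–Hadamard matrix of order $q$. Pad them with ones to obtain $\sigma_1,\dots,\sigma_m\in\{\pm1\}^k$. Each $\sigma_v$ has at least $k/4$ entries of each sign, and any two of them differ in at least $k/4$ positions.

Let $\pi$ be the permutation representation of $SL_2(\mathbb F_p)$ on the $k$ points of the projective line. Define
$$\Pi_2=I_m\otimes\pi(g_1),\qquad \Pi_3=I_m\otimes\pi(g_2),\qquad \Pi_4=\bigoplus_{v=1}^m\operatorname{diag}(\sigma_v).$$
These matrices are block diagonal, which gives (a).

For (b), apply expansion to the action of the group by conjugation with $I_m\otimes\pi(g)$. It gives an invariant matrix $X'$ with $\|X-X'\|_F=O(\delta)$. The action on the projective line is 2-transitive. So each $k\times k$ block of $X'$ is constant on its diagonal and constant off its diagonal. Let $y_v$ be the diagonal value of block $(v,v)$.

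Conjugation by $\Pi_4$ multiplies entry $(i,j)$ of block $(v,w)$ by $\sigma_v(i)\sigma_w(j)$. If $v\ne w$, it negates at least a quarter of the diagonal entries of the block. In every block, it negates at least $k/4-1\ge(k-1)/8$ of the off-diagonal entries of each row. Therefore
$$\tfrac12\|X'-\Lambda_y\|_F^2\le\|X'-\Pi_4X'\Pi_4\|_F^2\le\big(\delta+2\|X-X'\|_F\big)^2=O(\delta^2).$$
The triangle inequality gives (b). ∎

## B Proofs of Theorems in Section 2

*Proof of Lemma 2.1.* Write $X=VV^\top$ with $V\in\mathbb R^{d\times\rho}$. Let $G_0=V^\top V$ and $G_1=V^\top CV$, and define
$$G=G_0^{-1/2}\big(G_0^{1/2}G_1G_0^{1/2}\big)^{1/2}G_0^{-1/2}.$$
Then $G\succ0$ and $GG_0G=G_1$. Let $q_j$ be an orthonormal eigenbasis of $G$, with eigenvalues $t_j$, and put $w_j=Vq_j$. We have $X=\sum_jw_jw_j^\top$ and $\|w_j\|_C=t_j\|w_j\|$. Thus
$$\sum_j\|w_j\|\|w_j\|_C=\operatorname{Tr}(GG_0)=\operatorname{Tr}\Big[\big(G_0^{1/2}G_1G_0^{1/2}\big)^{1/2}\Big]=\|XC^{1/2}\|_*.$$
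The last step holds because $XCX=VG_1V^\top$ and $G_0^{1/2}G_1G_0^{1/2}$ have the same nonzero eigenvalues. Take $\nu_j=\|w_j\|\|w_j\|_C/\tau$ and $v_j=w_j/\sqrt{\nu_j}$. ∎

*Proof of Theorem 2.2.* Assume $X\neq0$. Since $\bar f(X)=\ell(X)+\lambda r\tau^2$, it suffices to find a candidate with $f(U)\le\bar f(X)+\alpha\lambda d\tau^2$. Step 2 is possible because $\sum_j\lfloor\nu_j\rfloor\ge r-\rho\ge r-d$. It leaves $\sum_j\nu_j'=d$.

*Equalizing.* The matrix $U'$ exists by equalization applied to $X'^{1/2}$, and $U_1U_1^\top=X$. The numbers $t_j=\|v_j\|_C/\|v_j\|$ lie in an interval $[a,a\sqrt\kappa]$ with $a>0$. By the Kantorovich inequality, the contribution of $U'$ to the sum in (1) is
$$
\frac{\operatorname{Tr}(X')\operatorname{Tr}(CX')}d=\frac{\tau^2}d\Big(\sum_j\frac{\nu'_j}{t_j}\Big)\Big(\sum_j\nu'_jt_j\Big)\le d\tau^2\Big(1+\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa}\Big).
$$
The columns of $U_0$ contribute $(r-d)\tau^2$. This gives the first value of $\alpha$.

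*Sampling.* The regularizer of $U_2$ is exactly $\lambda r\tau^2$. The matrix $(U_2U_2^\top-X)C^{1/2}$ is a sum of $d$ independent centered terms. Each has mean squared Frobenius norm at most $\tau^2$, since $\|v_jv_j^\top C^{1/2}\|_F=\tau$. Hence $\mathbb Ef(U_2)\le\bar f(X)+d\tau^2$. The conditional expectations are explicit, so the columns can be fixed one at a time without increasing the expectation. This gives the second value.

*Rounding up.* We have $\sum_jm_j\le r-d+\rho\le r$ and $U_3U_3^\top=X$. The regularizer is $\lambda\tau^2\sum_j\nu_j^2/m_j\le\lambda\tau^2r^2/(r-d)$. This gives the third value.

Finally, the first value is at most $(\kappa-1)^2/16$. For $r\ge2d$, the smaller of the other two is at most $\min\{1/\lambda,2\}\le3/(1+\lambda)=3\theta$. ∎

## C Proofs of Theorems in Section 3

*Proof of Theorem 3.2.* Let $F(U)=\|(UU^\top-X_0)T\|_F^2+\lambda\sum_i\psi(u_i)$. By (4), we must show that $\min F=\lambda\epsilon^2(\Phi_*+O(\zeta n))$. Note that $\Phi_*=O(n)$.

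Write $u=(z,a_+,a_-)$ with $z\in\mathbb R^n$. Define
$$\omega(u)=\|u\|^2\|Bu\|^2-(u^\top Bu)^2,\qquad \phi_s(z)=\|H_sz\|^2-(z^\top H_sz)^2.$$
We begin with two observations.

First, $\omega(u)$ is the Gram determinant of $u$ and $Bu$, and hence also of $u$ and $(I-sB)u$. If $u$ uses only reservoir $s$, meaning $a_{-s}=0$, then $(I-sB)u=(H_sz,0,0)$ and
$$\omega(u)=\|u\|^2\|H_sz\|^2-(z^\top H_sz)^2. \tag{7}$$
For general $u$, fix $z$ and $a_+^2+a_-^2$. This fixes $\|u\|$ and $\|Bu\|$, and $(u^\top Bu)^2=(z^\top Hz+a_+^2-a_-^2)^2$ is maximized when one of $a_\pm$ vanishes. So every $u$ has a sign $s$ for which
$$\omega(u)\ge\|u\|^2\|H_sz\|^2-(z^\top H_sz)^2. \tag{8}$$

Second, let $Z$ be any matrix with columns $z_i\in\mathbb R^n$. Then $\sum_i(z_i^\top H_sz_i)^2\le\|Z^\top H_sZ\|_F^2$, and therefore
$$\sum_i\phi_s(z_i)\ge\Gamma_s(ZZ^\top),\quad\text{with equality if }Z^\top H_sZ\text{ is diagonal}. \tag{9}$$

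**Upper bound.** Let $P$ be a projection that attains $\Phi_*$. Choose $Z_s$ with $\operatorname{rank}P_s$ columns and $Z_sZ_s^\top=N^{1/2}P_sN^{1/2}$. Multiplying $Z_s$ on the right by an orthogonal matrix, we may assume that $Z_s^\top H_sZ_s$ is diagonal.

Together, $Z_+$ and $Z_-$ have $n$ columns. Each column $z$ satisfies $zz^\top\preceq N$, so $(z,0,0)$ has size at most $\frac34\cdot\frac98<1$. Complete each column of $Z_s$ to a unit of size one, using reservoir $s$ only. These units have squared norm $1+O(\epsilon)$. By (5), (7) and (9), their values of $\psi$ sum to $\epsilon^2(\Phi_*+O(\epsilon n))$.

Reservoir $s$ must supply a total size of $\mu\ge3n/2$, and each of these units draws at most one from it. Let $\mu_s\ge n/2$ be the amount that remains. Since $\operatorname{Tr}(X_0T)=r$, we have $\mu_++\mu_-=r-n$. Put
$$r_+=\lfloor\mu_+\rfloor-1,\qquad r_-=\lceil\mu_-\rceil-1,$$
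so that $r_++r_-=r-n-2$. Add $r_s$ identical units of size $\mu_s/r_s$, supported on reservoir $s$. Their values of $\psi$ sum to $(\mu_s-r_s)^2/r_s=O(1)$. Finally add two zero columns, each with $\psi=1$. The resulting matrix $\hat U$ has $r$ columns, each of norm at most $2$, and
$$\sum_i\psi(\hat u_i)=\epsilon^2\Phi_*+O(\epsilon^3n+1). \tag{10}$$

Let $Z$ be the first $n$ rows of $\hat U$, and let $w_+,w_-\in\mathbb R^r$ be its last two rows, which have disjoint supports. The matrix $\hat U\hat U^\top$ agrees with $X_0$ except for the cross terms $Zw_s$. We remove these using the two zero columns.

The vectors $w_+/\|w_+\|$, $w_-/\|w_-\|$, $e_{r-1}$ and $e_r$ are orthonormal. Let $Q$ be the reflection that swaps the first with the third, swaps the second with the fourth, and fixes their orthogonal complement. Obtain $U$ from $\hat U$ by replacing $Z$ with $ZQ$. Since $Ze_{r-1}=Ze_r=0$, we have $ZQw_s=0$, and so $UU^\top=X_0$ exactly. Moreover,
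$$\|U-\hat U\|_F\le\|Z\|\,\|Q-I\|_F\le\sqrt8.$$

Now $\psi(u)$ is the squared Euclidean norm of the quadratic map
$$u\mapsto\Big(\tfrac1{\sqrt2}\big(u(Tu)^\top-(Tu)u^\top\big),\ u^\top Tu-1\Big),$$
which is $O(1)$-Lipschitz on the ball of radius $5$. Hence $(\sum_i\psi(u_i))^{1/2}\le(\sum_i\psi(\hat u_i))^{1/2}+O(1)$. We square this and use (10), $\epsilon\le\zeta$ and $\epsilon\sqrt n\ge1/\zeta$ to get
$$F(U)\le\lambda\big(\epsilon^2\Phi_*+O(\epsilon^3n+\epsilon\sqrt n+1)\big)=\lambda\epsilon^2\big(\Phi_*+O(\zeta n)\big).$$

**Lower bound.** Let $U$ minimize $F$. A minimizer exists because $F$ is coercive. Let $Z$, with columns $z_i$, be the first $n$ rows of $U$.

By the upper bound and $\lambda\epsilon^2\le\zeta^2$, we have $F(U)=O(\zeta^2n)$. Since $\psi\ge0$ and $T\succeq\frac78I$, it follows that
$$\|ZZ^\top-N\|_F=O(\zeta\sqrt n). \tag{11}$$
In particular $\|ZZ^\top\|_F=O(\sqrt n)$, and so
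$$\sum_i\|z_i\|^2\le\sqrt n\,\|ZZ^\top\|_F=O(n),\qquad \sum_i\|z_i\|^4\le\|Z^\top Z\|_F^2=O(n). \tag{12}$$

Consider one unit $u$, of size $g$, and choose $s$ as in (8). Put $p=\|H_sz\|^2\le4\|z\|^2$. Since $\|u\|^2\ge(1-\epsilon)g$,
$$
\begin{aligned}
\psi(u)&\ge(g-1)^2+\epsilon^2(1-\epsilon)p\,(g-1)+\epsilon^2\big(\phi_s(z)-\epsilon p\big)\\
&\ge\epsilon^2\big(\phi_s(z)-\epsilon p-\tfrac14\epsilon^2p^2\big).
\end{aligned}
$$
Let $Y_s$ be the sum of $z_iz_i^\top$ over the units with sign $s$. Summing over all units and using (9) and (12),
$$\sum_i\psi(u_i)\ge\epsilon^2\Big(\sum_s\Gamma_s(Y_s)-O(\epsilon n)\Big).$$

We have $Y_++Y_-=ZZ^\top$. By (11) and Lemma A.1, there is $0\preceq P\preceq I$ such that $Y_s'=N^{1/2}P_sN^{1/2}$ satisfies $\|Y_s-Y_s'\|_F=O(\zeta\sqrt n)$. Because $\|H_s\|\le2$,
$$|\Gamma_s(Y_s)-\Gamma_s(Y_s')|\le4\big(\sqrt n+\|Y_s\|_F+\|Y_s'\|_F\big)\|Y_s-Y_s'\|_F=O(\zeta n).$$
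Thus $F(U)\ge\lambda\epsilon^2(\Phi(P)-O(\zeta n))\ge\lambda\epsilon^2(\Phi_*-O(\zeta n))$. ∎

*Proof of Lemma 3.3.* Let $P$ be a projection, $S=2P-I$ and $Y_s=N^{1/2}P_sN^{1/2}$. Then $\|Y_s-\frac12P_s\|=O(\xi)$, so $\|Y_s-Y_s^2-\frac14P_s\|=O(\xi)$. Expanding in $H$,
$$
\begin{aligned}
\Gamma_s(Y_s)&=\operatorname{Tr}(Y_s-Y_s^2)-2s\langle Y_s-Y_s^2,H\rangle+O(\xi^4n)\\
&=\operatorname{Tr}(Y_s-Y_s^2)-\tfrac12s\xi^2\langle P_s,A\rangle+O(\xi^3n).
\end{aligned}
$$
We have $Y_++Y_-=N$, and
$$\sum_s\operatorname{Tr}(Y_s^2)=\sum_s\|P_sNP_s\|_F^2=\|N\|_F^2-\|PN-NP\|_F^2.$$
Since $PN-NP=\frac12\xi(SD-DS)$, we obtain
$$\Phi(P)=\operatorname{Tr}(N-N^2)+\tfrac14\xi^2h(S)+O(\xi^3n).$$
Minimizing over projections gives the claim. ∎

## D Proofs of Theorems in Section 4

Written in terms of $P=(I+S)/2$, the function $h$ is an affine function of $P$ minus $8\operatorname{Tr}(DPDP)$. Ayral et al. (2026) study objectives of this form at fixed rank and observe that they have non-global local minima. We do not use their results.

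We first reduce a problem about block diagonal reflections to Problem (6). Divide $n\times n$ matrices into a $6\times6$ array of square blocks of equal order. For a matrix $X$, let $\tilde X$ have blocks $\tilde X_{jl}=|j-l|X_{jl}$. The map $X\mapsto\tilde X$ is self-adjoint, and it commutes with left and right multiplication by block diagonal matrices.

**Lemma D.1.** Let $W$ be symmetric, with zero diagonal blocks and $\|W_{jl}\|\le1$. For a block diagonal reflection $\Sigma=\Sigma_1\oplus\dots\oplus\Sigma_6$, define
$$\mathcal E(\Sigma)=\sum_{j<l}\|\Sigma_jW_{jl}+W_{jl}\Sigma_l\|_F^2,$$
and let $\mathcal E_*$ be the minimum of $\mathcal E$. Let $0<\gamma\le1/120$, $D=\frac16\bigoplus_{j=1}^6jI$ and $A=\frac\gamma{36}\tilde W$. Then $\|D\|,\|A\|\le1$ and
$$36h_*=\gamma^2\big(\tfrac12\mathcal E_*-\|W\|_F^2\big)+O(\gamma^3n).$$

*Proof.* Summing the norms of the blocks along a row gives $\|W\|\le5$ and $\|\tilde W\|\le15$, which proves the norm bounds. By the definitions,
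$$36h(S)=\|\tilde S\|_F^2-2\gamma\langle\tilde S,W\rangle. \tag{13}$$
For symmetric block diagonal $\Sigma$, put $V_\Sigma=\frac12(W-\Sigma W\Sigma)$. If $\Sigma$ is a reflection, the parallelogram law gives $\|V_\Sigma\|_F^2=\|W\|_F^2-\frac12\mathcal E(\Sigma)$. Let $v_*=O(n)$ be the maximum of this quantity. We must show that $36h_*=-\gamma^2v_*+O(\gamma^3n)$.

*Upper bound.* Let $\Sigma$ attain $v_*$. Let $K$ be the symmetric matrix with zero diagonal blocks and $\tilde K=\gamma V_\Sigma$. Then $\|K\|=O(\gamma)$. The matrix $V_\Sigma$ anticommutes with $\Sigma$, and hence so does $K$. Thus $(\Sigma+K)^2=I+K^2$, and
$$S=(\Sigma+K)(I+K^2)^{-1/2}$$
is a reflection with $\|S-\Sigma-K\|=O(\gamma^2)$. It follows that $\|\tilde S-\gamma V_\Sigma\|_F=O(\gamma^2\sqrt n)$. Since $\langle V_\Sigma,W\rangle=\|V_\Sigma\|_F^2$, equation (13) gives $36h(S)=-\gamma^2v_*+O(\gamma^3n)$.

*Lower bound.* Write an arbitrary reflection as $S=\Sigma+K$, where $\Sigma$ is its block diagonal part. Then $\|\Sigma\|\le1$, $\|K\|\le2$ and $\tilde S=\tilde K$.

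Although $\Sigma$ need not be a reflection, we still have $\|V_\Sigma\|_F^2\le v_*$. Indeed, $W$ has zero diagonal blocks, so $\|V_\Sigma\|_F^2$ is convex in each $\Sigma_j$ separately, and the extreme points of the set of symmetric contractions are the reflections.

Let $J\succeq0$ be the block diagonal part of $K^2$, so that $\|J\|_*=\|K^2\|_*=\|K\|_F^2$. Separating the diagonal and off-diagonal blocks of $S^2=I$ gives
$$I-\Sigma^2=J,\qquad \Sigma K+K\Sigma=J-K^2.$$
Consequently $K+\Sigma K\Sigma=KJ+(J-K^2)\Sigma$, and this matrix has nuclear norm at most $4\|K\|_F^2$. Therefore
$$
\langle\tilde K,W\rangle=\langle\tilde K,V_\Sigma\rangle+\tfrac12\langle K+\Sigma K\Sigma,\tilde W\rangle\le\sqrt{v_*}\,\|\tilde K\|_F+30\|\tilde K\|_F^2.
$$
Substituting in (13),
$$36h(S)\ge(1-60\gamma)\|\tilde K\|_F^2-2\gamma\sqrt{v_*}\,\|\tilde K\|_F\ge-\frac{\gamma^2v_*}{1-60\gamma}.$$
The right side is $-\gamma^2v_*+O(\gamma^3n)$. ∎

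*Proof of Theorem 4.1.* Let $\mathcal G$ have $m$ vertices, maximum degree three and adjacency matrix $A_{\mathcal G}$. Take $k$ and $\Pi_1,\dots,\Pi_4$ from Lemma A.2. Put $L=A_{\mathcal G}\otimes I_k$ and $n=6mk$. For a constant $0<\beta\le\frac13$, define the blocks of $W$ above the diagonal by
$$W_{a5}=I,\qquad W_{a6}=\Pi_a\quad(a=1,\dots,4),\qquad W_{56}=\beta L,$$
with all others zero. We claim that
$$\mathcal E_*=8\beta^2k\operatorname{uncut}(\mathcal G)+O(\beta^4n). \tag{14}$$

If the bipartition $x\in\{\pm1\}^m$ leaves $t(x)$ edges uncut, then
$$\|\Lambda_xL+L\Lambda_x\|_F^2=8k\,t(x)=O(n). \tag{15}$$
Take $\Sigma_5=\Sigma_6=\Lambda_x$ and $\Sigma_1=\dots=\Sigma_4=-\Lambda_x$. By Lemma A.2(a), all terms of $\mathcal E$ vanish except the term $(5,6)$. This proves the upper bound in (14).

Conversely, let $\Sigma$ be any block diagonal reflection, and put
$$\delta^2=\sum_{a=1}^4\big(\|\Sigma_a+\Sigma_5\|_F^2+\|\Sigma_a\Pi_a+\Pi_a\Sigma_6\|_F^2\big).$$
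Then $\|\Sigma_5\Pi_a-\Pi_a\Sigma_6\|_F\le2\delta$ for every $a$. The case $a=1$ gives $\|\Sigma_5-\Sigma_6\|_F\le2\delta$, and hence $\|\Sigma_5\Pi_a-\Pi_a\Sigma_5\|_F\le4\delta$. By Lemma A.2(b), $\|\Sigma_5-\Lambda_y\|_F=O(\delta)$ for some $y$.

Let $x\in\{\pm1\}^m$ be a sign vector of $y$. Among orthogonal matrices, $\Lambda_x$ has the largest inner product with $\Lambda_y$, so it is at least as close to $\Lambda_y$ as $\Sigma_5$ is. Thus both $\Sigma_5$ and $\Sigma_6$ are within $O(\delta)$ of $\Lambda_x$ in Frobenius norm. Using $\|L\|\le3$ and (15),
$$
\mathcal E(\Sigma)\ge\delta^2+8\beta^2k\,t(x)-O(\beta^2\delta\sqrt n)\ge8\beta^2k\operatorname{uncut}(\mathcal G)-O(\beta^4n),
$$
where the last step minimizes over $\delta$. This proves (14).

Lemma D.1 now supplies $D$ and $A$ with
$$
\frac{36h_*+\gamma^2\|W\|_F^2}{4\gamma^2\beta^2k}=\operatorname{uncut}(\mathcal G)+O\Big(\Big(\beta^2+\frac\gamma{\beta^2}\Big)m\Big).
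$$
An error of $c_1n$ in $h_*$ changes the left side by $O(c_1m/(\gamma\beta)^2)$. Choose $\beta$, then $\gamma$, then $c_1$ to be sufficiently small positive rational constants. The total error is then below $c_0m$. The matrices $D,A$ are rational and are built in polynomial time. ∎

*Proof of Theorem 4.2.* Let $(D,A)$ be an instance of order $n$ from Theorem 4.1. Let $\xi\le\frac14$ and $\zeta\le\frac18$ be positive rational constants, to be chosen. Put $\eta=\min\{\sqrt\theta,\kappa-1\}$, and fix a rational $\epsilon\in[\zeta\eta/2,\zeta\eta]$. We may assume $n\ge(\zeta\epsilon)^{-2}$, since smaller instances come from graphs of bounded size.

Set $d=4n$ and $r=r(d)\ge4n$. Form the two-reservoir instance with $N=\frac12I+\xi D$ and $H=\xi^2A$. Extend it to dimension $d$ by replacing $(M,C)$ with $(M\oplus0,\,C\oplus I)$. This does not change $f_*$, because setting the new rows of $U$ to zero increases neither term of (1).

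The matrices are rational and computable in polynomial time, and $M\succeq0$. The condition number of $C$ is
$$\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2\le1+8\epsilon\le\kappa.$$

Theorem 3.2 and Lemma 3.3 give
$$
f_*=f_0+\tfrac14\lambda\epsilon^2\xi^2\Big(h_*+O\big((\xi+\zeta/\xi^2)\,n\big)\Big), \tag{16}
$$
where $f_0=\lambda r+\lambda^2(n+2)+\lambda\epsilon^2\operatorname{Tr}(N-N^2)$ is known. Theorem 3.2 also shows that $f_*=O(\lambda(r+\lambda d))$. An estimate of $f_*$ within a factor $1+c\eta^2d/(r+\lambda d)$ therefore has additive error
$$O(c\lambda\eta^2n)=O(c\lambda\epsilon^2n/\zeta^2).$$
By (16), such an estimate determines $h_*$ within
$$O\Big(\Big(\xi+\frac\zeta{\xi^2}+\frac c{\zeta^2\xi^2}\Big)n\Big).$$
Choose $\xi$, then $\zeta$, then $c$ so that this is at most $c_1n$. None of these choices depends on $\theta$, $\kappa$ or the width. Theorem 4.1 completes the proof. ∎

*Proof of Corollary 4.3.* If $r\ge2d/\theta$, then $r\ge 2d$ and $r+\lambda d\le\frac32r$. So Theorems 2.2 and 4.2 agree up to absolute constants. For any $r\ge d$ we have $r+\lambda d\le r/\theta$ and $\alpha\le\min\{1/\lambda,(\kappa-1)^2\}$. So they agree up to constants depending only on $\theta$. ∎
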